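\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Strong Convergence of Subgradient Methods for Convex Optimization over Fixed Point Sets without Demiclosedness or Boundedness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
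Finitely many users each hold a continuous convex function and a mapping on a real Hilbert space, and they wish to minimize the sum of the functions over the common fixed points of the mappings. Iiduka's strong convergence theorem for parallel and incremental subgradient methods requires quasi-firm nonexpansivity, demiclosedness, and bounded iterates. We give modified methods that converge strongly, for the same objectives and step sizes, without these three hypotheses. The mappings need only be hemicontractive and satisfy a local condition on the directions of their displacements. The condition holds for every continuous hemicontraction, every fixed-point closed quasi-nonexpansive mapping, and every quasi-nonexpansive mapping whose fixed point set has an interior point. The extra work and storage per iteration may grow arbitrarily slowly. If the feasible set has an interior point, or if H\"older error bounds hold, strong convexity can be dropped as well, and the iterates converge strongly to the solution nearest the initial point. The original methods can fail for a Lipschitz continuous mapping. Finally, some deterministic method handles all quasi-firmly nonexpansive mappings whose fixed point sets are translates of a given set if and only if that set has an interior point or is a hyperplane.

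\medskip
\noindent{\bf Keywords:} demiclosedness, fixed point, hemicontractive mapping, incremental subgradient method, parallel subgradient method, quasi-nonexpansive mapping

\noindent{\bf Mathematics Subject Classification:} 47J25, 65K05, 90C25

\section{Introduction}\label{sec:1}
The subject of this paper is a network of $I$ users in which user $i$ alone knows a convex function $f^{(i)}$ and a mapping $Q^{(i)}$ on a real Hilbert space $H$. The goal is to minimize $\sum_i f^{(i)}$ over $\bigcap_i\Fix(Q^{(i)})$ by using subgradients of the functions and values of the mappings.

Iiduka \cite{I} introduced a parallel and an incremental method for this problem. His main result \cite[Theorems 3.2 and 4.2]{I} concerns step sizes with $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, and it assumes that
\begin{enumerate}
\item[(a)] each $Q^{(i)}$ is quasi-firmly nonexpansive,
\item[(b)] each $\Id-Q^{(i)}$ is demiclosed, and
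\item[(c)] the iterates are bounded.\footnote{In infinite dimensions the subgradients along the iterates must be assumed bounded too; see Example \ref{ex:1}.}
\end{enumerate}
It asserts that a subsequence converges weakly to a solution. It further asserts strong convergence of the full sequence when some $f^{(i)}$ is strongly convex, or when $\dim H<\infty$ and some $f^{(i)}$ is strictly convex. Each hypothesis is restrictive. Condition (a) excludes $\Id-F$ for a general monotone operator $F$. Condition (b) does not follow from Lipschitz continuity. Condition (c) concerns the run and not the data, and it can fail on the real line.

Demiclosedness, or a regularity condition of the same kind, is standard in explicit methods for quasi-nonexpansive constraints, including the hybrid steepest descent and viscosity methods \cite{AK,CZ,M10,YO}. The later methods in \cite{HI,I2} treat nonsmooth objectives with nonexpansive mappings, for which (b) is automatic. The closest result without (b) is due to Bauschke, Chen, and Wang \cite{BCW}. They compute the projection onto the fixed point set of one \emph{fixed-point closed} quasi-nonexpansive mapping by projecting, at iteration $n$, onto the intersection of $n$ half-spaces. Outer approximation methods \cite{Com} allow other objectives but minimize the entire objective at each iteration, which no single user can do. For merely convex objectives, there are finite-dimensional results on the function values and the distance to the feasible set \cite{HD}. Strong convergence is known when the projection onto the feasible set is available \cite{M08}, and weak convergence is known when the feasible set consists of the minimizers of a convex function with a growth property \cite{BCCH}. We know of no explicit subgradient method that converges strongly for all continuous quasi-nonexpansive mappings.

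The first contribution of this paper is a pair of such methods (Theorems \ref{thm:1} and \ref{thm:3}). They weaken (a) to hemicontractivity, weaken (b) to a condition that we call \emph{local one-sidedness}, and remove (c). This condition does not involve the weak topology or the length of $x-Q^{(i)}(x)$. The only projections used are onto single half-spaces.

The key step is the following. Each user adds up the linear inequalities that it applies during a stage of arbitrary length and stores the sum. The stored half-spaces define a set $C$ that contains the feasible set and depends on the run. The usual distance estimate may fail for points of $C$ at single iterations, but it holds over whole stages. This forces a subsequence to converge \emph{in norm} to the minimizer over $C$, and a local condition then shows that this minimizer is feasible.

The second contribution concerns merely convex objectives (Theorems \ref{thm:2} and \ref{thm:3}). With a vanishing anchor term, the same methods converge strongly to the solution nearest the initial point under, for example, Slater's condition. For quasi-nonexpansive mappings, this case needs no continuity or closedness of any kind. The third contribution is a determination of the shapes of fixed point sets for which any deterministic method can work without a regularity hypothesis on the mapping (Theorem \ref{thm:4}). They are exactly the shapes for which local one-sidedness is automatic.

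Several ingredients are borrowed. Normalized steps go back to Shor and Polyak; see \cite{Pol}. Their effect in the presence of an interior point underlies finitely convergent feasibility methods; see \cite{KRZ}. Auxiliary procedures that produce a separating half-space appear in combined relaxation methods \cite{Kon}, and aggregation of inequalities is familiar from bundle and surrogate methods \cite{Com,Kiw}. Our restarts are the expanding truncations of stochastic approximation \cite{Chen}, and the anchor term is iterative regularization \cite{BP,M08}. Examining only the iterations that fail to approach a solution is a variant of Maing\'e's argument \cite{M08,M10}, which is also used in \cite{I}.

Section \ref{sec:2} introduces the conditions on the mappings and formulates the problem. Sections \ref{sec:3} and \ref{sec:4} analyze the parallel and the incremental method, respectively. Section \ref{sec:5} contains the counterexamples and the characterization of shapes, and Section \ref{sec:6} lists open questions.

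\section{Mathematical Preliminaries}\label{sec:2}
Throughout, $H\neq\{0\}$ is a real Hilbert space and $\mathbb N=\{0,1,\ldots\}$. We write $B(x;\delta)$ for a closed ball, $\dist(x,D)$ for the distance to a set, $P_D$ for the metric projection, and $\rightharpoonup$ for weak convergence. A \emph{half-space} is a nonempty set $\{z\colon\ell(z)\le0\}$ with $\ell$ continuous and affine, so $H$ itself is allowed. Hyperplanes are closed.

\subsection{Hemicontractivity, local one-sidedness, and convexity}
Let $Q\colon H\to H$ have a nonempty fixed point set $\Fix(Q)$, and consider
\begin{align*}
\ip{x-Q(x)}{x-z}\ge\sigma\|x-Q(x)\|^2\quad(x\in H,\ z\in\Fix(Q)).
\end{align*}
The mapping is \emph{quasi-firmly nonexpansive} if this holds with $\sigma=1$, \emph{quasi-nonexpansive} if it holds with $\sigma=1/2$, and \emph{hemicontractive} if it holds with $\sigma=0$. The case $\sigma=1/2$ is equivalent to $\|Q(x)-z\|\le\|x-z\|$, and it implies that $\Fix(Q)$ is closed. If $F\colon H\to H$ is monotone and has a zero, then $\Id-F$ is hemicontractive.

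We say that $\Id-Q$ is \emph{demiclosed at zero} if $x_k\rightharpoonup x$ and $x_k-Q(x_k)\to0$ imply $x\in\Fix(Q)$. If this is required only when $x_k\to x$ in norm, $Q$ is \emph{fixed-point closed} \cite{BCW}. Put
\begin{align*}
\nu(w):=\frac{w-Q(w)}{\|w-Q(w)\|}\quad(w\notin\Fix(Q)),\qquad \nu(w):=0\quad(w\in\Fix(Q)),
\end{align*}
and $G_z(w):=\ip{\nu(w)}{w-z}$. Hemicontractivity means that $G_z\ge0$ for all $z\in\Fix(Q)$.

\begin{defn}
$Q$ is \emph{locally one-sided} if, for every $x\notin\Fix(Q)$, there are $\delta>0$ and $h\in H$ such that $\ip{\nu(w)}{h}\ge1$ for all $w\in B(x;\delta)$.
\end{defn}

In the language of discontinuous differential equations \cite{Haj}, the Krasovskii regularization of $\nu$ has no zeros outside $\Fix(Q)$. Two stronger conditions will serve for merely convex objectives.
\begin{enumerate}
\item[(D)] There is $z\in\Fix(Q)$ such that $w_k\rightharpoonup w$ and $G_z(w_k)\to0$ imply $w\in\Fix(Q)$.
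\item[(H)] $\Fix(Q)$ is closed, and there is $z\in\Fix(Q)$ such that, on each bounded set, $\dist(\cdot,\Fix(Q))\le\kappa G_z^{\theta}$ for some $\kappa,\theta>0$.
\end{enumerate}

For $u\in H$ and an integer $m\ge1$, define the \emph{walk}
\begin{align*}
w_0:=u,\qquad w_{j+1}:=w_j-m^{-3/4}\nu(w_j)\quad(0\le j<m).
\end{align*}
Let $\bar w$ be the first of $w_0,\ldots,w_m$ that has maximal distance from $u$, and set
\begin{align}\label{L}
L_m(u):=\left\{z\in H\colon\|\bar w-z\|^2\le\|u-z\|^2+m^{-1/2}\right\}.
\end{align}
The terms $\|z\|^2$ cancel, so $L_m(u)$ is a half-space. Computing it takes $m$ evaluations of $Q$.

\begin{prop}\label{prop:walk}
Let $Q$ be hemicontractive.
\begin{enumerate}
\item[{\em(i)}] $\Fix(Q)\subset L_m(u)$, and $\|w_j-u\|\le2\dist(u,L_m(u))+m^{-1/4}$ for $0\le j\le m$.
\item[{\em(ii)}] For each $z\in\Fix(Q)$, some $j<m$ satisfies $G_z(w_j)\le(\|u-z\|^2+1)m^{-1/4}$.
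\item[{\em(iii)}] Let $Q$ also be locally one-sided. If $u_k\to x$, $m_k\to\infty$, and $\dist(u_k,L_{m_k}(u_k))\to0$, then $x\in\Fix(Q)$. Moreover, $\Fix(Q)$ is closed and convex.
\end{enumerate}
\end{prop}

\begin{proof}
For $z\in\Fix(Q)$,
\begin{align*}
\|w_{j+1}-z\|^2\le\|w_j-z\|^2-2m^{-3/4}G_z(w_j)+m^{-3/2}.
\end{align*}
Since $G_z\ge0$, summation up to the index of $\bar w$ gives $z\in L_m(u)$, and summation over $j<m$ gives (ii). For $p:=P_{L_m(u)}(u)$, \eqref{L} yields $\|\bar w-p\|\le\|u-p\|+m^{-1/4}$. Hence $\|w_j-u\|\le\|\bar w-u\|\le2\|u-p\|+m^{-1/4}$, which proves (i).

For (iii), suppose that $x\notin\Fix(Q)$ and take the corresponding $\delta$ and $h$. By (i), the walk from $u_k$ stays in $B(x;\delta)$ for large $k$. Its endpoint therefore satisfies $m_k^{1/4}\le\ip{u_k-w_{m_k}}{h}\le2\delta\|h\|$, which is impossible. Finally, a point $x$ in the closed convex hull of $\Fix(Q)$ lies in $L_m(x)$ for all $m$. Taking $u_k:=x$ shows that it is a fixed point.
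\end{proof}

\begin{prop}\label{prop:suff}
Let $Q$ be hemicontractive.
\begin{enumerate}
\item[{\em(i)}] If $Q$ is continuous, or if it is quasi-nonexpansive and fixed-point closed, then it is locally one-sided.
\item[{\em(ii)}] {\em(H)} implies {\em(D)}, and {\em(D)} implies that $Q$ is locally one-sided.
\item[{\em(iii)}] If $Q$ is quasi-nonexpansive and $\Id-Q$ is demiclosed at zero, then {\em(D)} holds.
\item[{\em(iv)}] If $\Fix(Q)$ is closed and has an interior point, or if it is a hyperplane, then {\em(H)} holds with $\theta=1$.
\end{enumerate}
\end{prop}

\begin{proof}
A quasi-nonexpansive mapping satisfies $G_z(w)\ge\|w-Q(w)\|/2$, which gives (iii).

Let $x\notin\Fix(Q)$. If $Q$ is continuous, $h:=2\nu(x)$ has the required property. If $G_z\ge2\rho$ on $B(x;\rho)$ for some $z\in\Fix(Q)$ and $\rho>0$, then $h:=(x-z)/\rho$ has it, because $\ip{\nu(w)}{x-z}\ge G_z(w)-\|w-x\|$. Otherwise, each $z\in\Fix(Q)$ admits a sequence $w_k\to x$ with $G_z(w_k)\to0$. This is excluded by (D), by (H), and by fixed-point closedness of a quasi-nonexpansive mapping. Thus each of these conditions implies local one-sidedness. Under (H), Proposition \ref{prop:walk}(iii) now shows that $\Fix(Q)$ is weakly closed, and (D) follows. This proves (i) and (ii).

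For (iv), let $w\notin\Fix(Q)$. If $B(z;\rho)\subset\Fix(Q)$, hemicontractivity at the fixed point $z+\rho\nu(w)$ gives $G_z(w)\ge\rho$. Hence $\dist(w,\Fix(Q))\le\|w-z\|G_z(w)/\rho$. If $\Fix(Q)$ is a hyperplane, the affine function $z\mapsto G_z(w)$ is nonnegative on it and therefore constant on it. Then $\nu(w)$ is a unit normal, and $G_z(w)=\dist(w,\Fix(Q))$.
\end{proof}

We use the following standard facts \cite{BC}. Continuous convex functions $H\to\mathbb R$ are weakly lower semicontinuous and everywhere subdifferentiable, and they obey the subdifferential sum rule. A point $z$ of a closed convex set $D$ minimizes such a function $\varphi$ over $D$ if and only if some $v\in\partial\varphi(z)$ satisfies $\ip{v}{w-z}\ge0$ for all $w\in D$. If $\varphi-(\beta/2)\|\cdot\|^2$ is convex with $\beta\ge0$, then
\begin{align}\label{mono}
\ip{g-v}{y-z}\ge\beta\|y-z\|^2\quad(g\in\partial\varphi(y),\ v\in\partial\varphi(z)).
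\end{align}
When $\beta>0$, $\varphi$ is called \emph{strongly convex}, and it has exactly one minimizer over each nonempty closed convex set.

\subsection{Main problem}
With $\I:=\{1,\ldots,I\}$, write
\begin{align*}
&f:=\sum_{i\in\I}f^{(i)},\qquad X:=\bigcap_{i\in\I}\Fix\big(Q^{(i)}\big),\\
&f^\star:=\inf_Xf,\qquad X^\star:=\{x\in X\colon f(x)=f^\star\}.
\end{align*}

\begin{prob}\label{prob:1}
Find a point of $X^\star$ under the following assumptions.
\begin{enumerate}
\item[{\em(A1)}] Every $Q^{(i)}\colon H\to H$ is hemicontractive and locally one-sided.
\item[{\em(A2)}] Every $f^{(i)}\colon H\to\mathbb R$ is convex and continuous.
\item[{\em(A3)}] Values of $Q^{(i)}$ and subgradients of $f^{(i)}$ are available to user $i$ only.
\item[{\em(A4)}] The set $X^\star$ is nonempty.
\end{enumerate}
\end{prob}

By Proposition \ref{prop:walk}(iii), $X$ and $X^\star$ are closed and convex. The half-space \eqref{L} formed with $Q^{(i)}$ is denoted by $L_m^{(i)}(u)$.

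\section{Parallel Subgradient Method}\label{sec:3}
In this section the network satisfies the following condition.
\begin{enumerate}
\item[(A5)] Every user can send a point to all the others.
\end{enumerate}

\begin{assum}\label{as:1}
The users share sequences $(\lambda_n)$, $(m_n)$, and $(\epsilon_n)$ such that
\begin{enumerate}
\item[{\em(C1)}] $\lambda_n>0$, $\lambda_n\to0$, and $\sum_n\lambda_n=\infty$;
\item[{\em(C2)}] $m_0=1$, $m_{n+1}-m_n\in\{0,1\}$, and $m_n\to\infty$;
\item[{\em(C3)}] $\epsilon_n\ge0$ and $\epsilon_n\to0$.
\end{enumerate}
\end{assum}

The finite set $\{n\colon m_n=k\}$ is called \emph{stage} $k$. The stages may be arbitrarily long, and $\epsilon_n\equiv0$ is allowed. We put
\begin{align*}
t_n:=\lambda_n^{1/2}+m_n^{-1/4}.
\end{align*}

\begin{algo}\label{algo:1}
\mbox{}

Step 0. The users agree on $x_0\in H$ and $R_0>0$, and user $i$ picks $\alpha^{(i)}\in[0,1)$. Set $n:=0$.

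Step 1. User $i$ takes $u_n^{(i)}:=x_n$ and does the following.
\begin{enumerate}
\item[(a)] It lists $L_{m_n}^{(i)}(u_n^{(i)})$ and its stored half-spaces $A_k^{(i)}$ $(1\le k<m_n)$. It may add finitely many other half-spaces containing $\Fix(Q^{(i)})$. It computes the projection $p_n^{(i)}$ of $u_n^{(i)}$ onto a farthest member of the list and sets
\begin{align*}
\ell_n^{(i)}(z):=\ip{u_n^{(i)}-p_n^{(i)}}{z-p_n^{(i)}}.
\end{align*}
\item[(b)] It computes
\begin{align*}
y_n^{(i)}&:=\alpha^{(i)}u_n^{(i)}+(1-\alpha^{(i)})p_n^{(i)},\qquad g_n^{(i)}\in\partial f^{(i)}(y_n^{(i)}),\\
\tilde g_n^{(i)}&:=g_n^{(i)}/\max\{1,\lambda_n^{1/3}\|g_n^{(i)}\|\},\\
d_n^{(i)}&:=\tilde g_n^{(i)}+\epsilon_n(y_n^{(i)}-x_0),\qquad x_n^{(i)}:=y_n^{(i)}-\lambda_nd_n^{(i)}.
\end{align*}
\item[(c)] If $n$ is the last index of stage $k$, it stores
\begin{align}\label{A}
A_k^{(i)}:=\Big\{z\in H\colon\sum_{j\colon m_j=k}\ell_j^{(i)}(z)\le0\Big\}.
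\end{align}
\end{enumerate}

Step 2. The users exchange their points and form $\hat x_n:=(1/I)\sum_{i\in\I}x_n^{(i)}$.

Step 3. If $\|\hat x_n-x_0\|\le R_n$, put $(x_{n+1},R_{n+1}):=(\hat x_n,R_n)$. Otherwise put $(x_{n+1},R_{n+1}):=(x_0,2R_n)$; this is called a \emph{restart}. Increase $n$ by one and go to Step 1.
\end{algo}

A restart neither resets $n$ nor erases stored data. The sum in \eqref{A} is accumulated in one vector and one scalar. Iteration $n$ thus costs each user one subgradient, $m_n$ evaluations of its mapping, and storage for $O(m_n)$ vectors.

If $Q^{(i)}$ is quasi-firmly nonexpansive, the natural optional half-space at $u=u_n^{(i)}$ is $\{z\colon\ip{u-Q^{(i)}(u)}{z-Q^{(i)}(u)}\le0\}$, onto which $u$ projects as $Q^{(i)}(u)$. When this half-space is selected, $\tilde g_n^{(i)}=g_n^{(i)}$, and $\epsilon_n=0$, Step 1(b) is the update of \cite[Algorithm 3.1]{I}.

If the selected half-space contains $\Fix(Q^{(i)})$, then $\ell_n^{(i)}\le0$ on $\Fix(Q^{(i)})$ by the characterization of the projection. Proposition \ref{prop:walk}(i) and induction on $n$ therefore show that the algorithm is well defined and that
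\begin{align}\label{C}
\ell_n^{(i)}\le0\text{ on }X,\qquad X\subset C:=\bigcap_{i\in\I}\bigcap_{k\ge1}A_k^{(i)}.
\end{align}
For the analysis, put $r_n^{(i)}:=\|u_n^{(i)}-p_n^{(i)}\|$, $a^{(i)}:=1-(\alpha^{(i)})^2>0$, and
\begin{align*}
\Phi_n(z):=\sum_{i\in\I}\left\{\frac{a^{(i)}(r_n^{(i)})^2}{\lambda_n}+2\ip{d_n^{(i)}}{y_n^{(i)}-z}-\lambda_n\|d_n^{(i)}\|^2\right\}.
\end{align*}
Assumptions (A1)--(A5) and \ref{as:1} are in force in the next three lemmas.

\begin{lem}\label{lem:1}
The following hold with $c:=1/I$.
\begin{enumerate}
\item[{\em(i)}] For all $n\in\mathbb N$ and all $z\in H$,
\begin{align*}
\|\hat x_n-z\|^2\le\|x_n-z\|^2-c\lambda_n\Phi_n(z)+2c\sum_{i\in\I}(1-\alpha^{(i)})\ell_n^{(i)}(z).
\end{align*}
\item[{\em(ii)}] Let $N\subset\mathbb N$, let $(x_n)_{n\in N}$ be bounded, and let $z\in X$. Then, for $n\in N$, the points $u_n^{(i)}$ and $y_n^{(i)}$ are bounded, $\|d_n^{(i)}\|=O(\lambda_n^{-1/3})$, and
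\begin{align*}
\max\{\|x_n^{(i)}-z\|,\|\hat x_n-z\|\}\le\|x_n-z\|+O(\lambda_n^{2/3}).
\end{align*}
\item[{\em(iii)}] The points $u_n^{(i)}$, $y_n^{(i)}$, and $x_n^{(i)}$ lie within $\sum_{j\in\I}(r_n^{(j)}+\lambda_n\|d_n^{(j)}\|)$ of $x_n$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\ip{u_n^{(i)}-p_n^{(i)}}{u_n^{(i)}-z}=(r_n^{(i)})^2-\ell_n^{(i)}(z)$, expanding the squares gives
\begin{align}
\|y_n^{(i)}-z\|^2&=\|u_n^{(i)}-z\|^2-a^{(i)}(r_n^{(i)})^2+2(1-\alpha^{(i)})\ell_n^{(i)}(z),\label{e1}\\
\|x_n^{(i)}-z\|^2&=\|y_n^{(i)}-z\|^2-2\lambda_n\ip{d_n^{(i)}}{y_n^{(i)}-z}+\lambda_n^2\|d_n^{(i)}\|^2.\label{e2}
\end{align}
Averaging over $i$ and using the convexity of $\|\cdot\|^2$ proves (i). For $z\in X$, \eqref{C}, \eqref{e1}, and the definition of $d_n^{(i)}$ give
\begin{align}\label{e3}
\|y_n^{(i)}-z\|\le\|u_n^{(i)}-z\|,\qquad\|d_n^{(i)}\|\le\lambda_n^{-1/3}+\epsilon_n\|y_n^{(i)}-x_0\|.
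\end{align}
In addition,
\begin{align}\label{e4}
\|y_n^{(i)}-u_n^{(i)}\|\le r_n^{(i)},\qquad\|x_n^{(i)}-y_n^{(i)}\|=\lambda_n\|d_n^{(i)}\|.
\end{align}
Since $u_n^{(i)}=x_n$, (ii) and (iii) follow.
\end{proof}

A \emph{weight} is a bounded positive sequence $\gamma=(\gamma_n)$ with $\sum_n\lambda_n\gamma_n=\infty$. For $z\in H$, call an infinite set $N\subset\mathbb N$ \emph{$(z,\gamma)$-critical} if
\begin{align*}
(x_n)_{n\in N}\text{ is bounded}\quad\text{and}\quad\limsup_{n\in N}\Phi_n(z)/\gamma_n\le0.
\end{align*}
For $\gamma_n\equiv1$ we say \emph{$z$-critical}. Every $(z,\gamma)$-critical set is $z$-critical. In the next lemma, $z$ need not be feasible.

\begin{lem}\label{lem:2}
Let $z\in H$ and let $N$ be $z$-critical. The following hold as $n\to\infty$ in $N$.
\begin{enumerate}
\item[{\em(i)}] The numbers $r_n^{(i)}$ and the distances from $x_n$ to $u_n^{(i)}$, $y_n^{(i)}$, and $x_n^{(i)}$ are $O(\lambda_n^{1/2})$.
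\item[{\em(ii)}] If $\beta\ge0$, some $f^{(j)}-(\beta/2)\|\cdot\|^2$ is convex, and $v\in\partial f(z)$, then
\begin{align*}
\tfrac12\Phi_n(z)\ge\ip{v}{x_n-z}+\beta\|x_n-z\|^2+I\epsilon_n\ip{x_n-x_0}{x_n-z}-O(\lambda_n^{1/2}).
\end{align*}
\item[{\em(iii)}] Every weak cluster point $w$ of $(x_n)_{n\in N}$ satisfies $w\in C$ and $f(w)\le f(z)$.
\item[{\em(iv)}] Every strong cluster point of $(x_n)_{n\in N}$ lies in $X$.
\item[{\em(v)}] If $Q^{(i)}$ satisfies {\em(D)}, every weak cluster point of $(x_n)_{n\in N}$ lies in $\Fix(Q^{(i)})$. If it satisfies {\em(H)}, then $\dist(x_n,\Fix(Q^{(i)}))=O(t_n^\theta)$ for some $\theta>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Each $f^{(i)}$ is continuous at $z$ and has a continuous affine minorant. By Lemma \ref{lem:1}(ii), there are thus $\delta,M>0$ with $f^{(i)}\le M$ on $B(z;\delta)$ and $f^{(i)}(y_n^{(i)})\ge-M$ for $n\in N$. The subgradient inequality gives $\ip{g_n^{(i)}}{w-y_n^{(i)}}\le2M$ for all $w\in B(z;\delta)$. Maximizing over $w$ and multiplying by the factor in $(0,1]$ that turns $g_n^{(i)}$ into $\tilde g_n^{(i)}$, we obtain
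\begin{align*}
\ip{\tilde g_n^{(i)}}{y_n^{(i)}-z}\ge\delta\|\tilde g_n^{(i)}\|-2M.
\end{align*}
Together with Lemma \ref{lem:1}(ii), this yields
\begin{align*}
\sum_{i\in\I}\left\{\frac{a^{(i)}(r_n^{(i)})^2}{\lambda_n}+2\delta\|\tilde g_n^{(i)}\|\right\}\le\Phi_n(z)+4IM+o(1).
\end{align*}
Hence $r_n^{(i)}=O(\lambda_n^{1/2})$, and $\tilde g_n^{(i)}$ and $d_n^{(i)}$ are bounded. Lemma \ref{lem:1}(iii) gives the remaining bounds.

(ii) Since $\|\tilde g_n^{(i)}\|=\min\{\|g_n^{(i)}\|,\lambda_n^{-1/3}\}$ is bounded, $\tilde g_n^{(i)}=g_n^{(i)}$ for large $n\in N$. By (i),
\begin{align}\label{e5}
\tfrac12\Phi_n(z)\ge\sum_{i\in\I}\ip{g_n^{(i)}}{y_n^{(i)}-z}+I\epsilon_n\ip{x_n-x_0}{x_n-z}-O(\lambda_n^{1/2}).
\end{align}
Write $v=\sum_iv^{(i)}$ with $v^{(i)}\in\partial f^{(i)}(z)$. By \eqref{mono}, the sum in \eqref{e5} is at least $\sum_i\ip{v^{(i)}}{y_n^{(i)}-z}+\beta\|y_n^{(j)}-z\|^2$. Replacing each $y_n^{(i)}$ by $x_n$ changes this by $O(\lambda_n^{1/2})$.

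(iii) Along a subsequence on which $x_n\rightharpoonup w$, the points $u_n^{(i)}$ and $y_n^{(i)}$ also converge weakly to $w$. Once $m_n>k$, Step 1(a) gives $\dist(u_n^{(i)},A_k^{(i)})\le r_n^{(i)}\to0$. Thus $w\in C$. By \eqref{e5} and the subgradient inequality, $\limsup_{n\in N}\sum_if^{(i)}(y_n^{(i)})\le f(z)$. Weak lower semicontinuity gives $f(w)\le f(z)$.

(iv) Step 1(a) also gives
\begin{align}\label{e6}
\dist\big(u_n^{(i)},L_{m_n}^{(i)}(u_n^{(i)})\big)\le r_n^{(i)}=O(\lambda_n^{1/2}).
\end{align}
Now apply (i) and Proposition \ref{prop:walk}(iii) for each $i$.

(v) Let $z'$ be the fixed point of $Q^{(i)}$ given by (D) or (H). By \eqref{e6}, (i), and Proposition \ref{prop:walk}(i) and (ii), the walk from $u_n^{(i)}$ contains a point $w_n'$ with $\|w_n'-x_n\|=O(t_n)$ and $G_{z'}(w_n')=O(t_n)$. Apply (D) or (H) to these points.
\end{proof}

The first part of the following lemma is where the definition \eqref{A} is used. The second part passes from critical sets to the full sequence.

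\begin{lem}\label{lem:3}
Let $\gamma$ be a weight.
\begin{enumerate}
\item[{\em(i)}] If there are finitely many restarts, then a $(z,\gamma)$-critical set exists for every $z\in C$.
\item[{\em(ii)}] Let $z\in X$ and $a\ge0$. If $\liminf_{n\in N}\|x_n-z\|\le a$ for every $(z,\gamma)$-critical set $N$, then there are finitely many restarts and $\limsup_{n\to\infty}\|x_n-z\|\le a$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The sequence $(x_n)$ is bounded because $\|x_n-x_0\|\le R_n$. Let $n_1$ be the first index of a stage that begins after the last restart, and let $n_2$ be the last index of any later stage. Since $z\in C$, \eqref{A} gives $\sum_{n=n_1}^{n_2}\ell_n^{(i)}(z)\le0$ for each $i$. Summing Lemma \ref{lem:1}(i) therefore yields
\begin{align*}
c\sum_{n=n_1}^{n_2}\lambda_n\Phi_n(z)\le\|x_{n_1}-z\|^2.
\end{align*}
Since $n_2$ can be arbitrarily large and $\sum_n\lambda_n\gamma_n=\infty$, we get $\liminf_n\Phi_n(z)/\gamma_n\le0$.

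(ii) Put $\Gamma_n:=\|x_n-z\|$ and $\hat\Gamma_n:=\|\hat x_n-z\|$, and let $a<b<b'$. There is $\eta>0$ such that $\Phi_n(z)\ge\eta\gamma_n$ for all large $n$ with $b\le\Gamma_n\le b'$. Otherwise we could extract a $(z,\gamma)$-critical set on which $\Gamma_n\ge b$. By \eqref{C} and Lemma \ref{lem:1}(i), for large $n$,
\begin{align}\label{e7}
b\le\Gamma_n\le b'\ \Longrightarrow\ \hat\Gamma_n^2\le\Gamma_n^2-c\eta\lambda_n\gamma_n.
\end{align}
Lemma \ref{lem:1}(ii) gives $\hat\Gamma_n\le b'$ for all large $n$ with $\Gamma_n<b$. Consequently, for each $b'>a$ and all large $n$,
\begin{align}\label{e8}
\Gamma_n\le b'\ \Longrightarrow\ \hat\Gamma_n\le b'.
\end{align}

Suppose that there are infinitely many restarts, and take $b'>\max\{a,\Gamma_0\}$. We always have $\Gamma_{n+1}\in\{\hat\Gamma_n,\Gamma_0\}$. After a sufficiently late restart, \eqref{e8} thus keeps both $\Gamma_n$ and $\hat\Gamma_n$ at most $b'$. Since $R_n\to\infty$, restarts must then stop, a contradiction.

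Hence $(\Gamma_n)$ is bounded, and $\Gamma_{n+1}=\hat\Gamma_n$ for large $n$. Fix $b>a$. Using \eqref{e7} with $b'>\max\{b,\sup_n\Gamma_n\}$ and $\sum_n\lambda_n\gamma_n=\infty$, we see that $\Gamma_n<b$ infinitely often. Then \eqref{e8}, with $b$ in place of $b'$, gives $\Gamma_n\le b$ for all large $n$.
\end{proof}

\subsection{Convergence without demiclosedness or boundedness}
We can now state the main result.

\begin{thm}\label{thm:1}
Let Assumptions (A1)--(A5) and \ref{as:1} hold. Algorithm \ref{algo:1} restarts finitely often, and $(x_n)$ and all $(x_n^{(i)})$ converge strongly to the unique point $x^\star$ of $X^\star$, in each of these cases:
\begin{enumerate}
\item[{\em(i)}] some $f^{(i)}$ is strongly convex;
\item[{\em(ii)}] $\dim H<\infty$ and $X^\star$ is a singleton.
\end{enumerate}
Without {\em(i)} or {\em(ii)}, these sequences converge weakly to a point of $X^\star$ along a common subsequence, provided that $\dim H<\infty$ or every $Q^{(i)}$ satisfies {\em(D)}.
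\end{thm}

By Proposition \ref{prop:suff}, the mappings in \cite[Theorem 3.2]{I} satisfy (A1) and (D). Strict convexity of one $f^{(i)}$ makes $X^\star$ a singleton. Theorem \ref{thm:1} therefore gives both conclusions of that theorem for every problem and step-size sequence admitted there, with no assumption on the size of the iterates or the subgradients.

\begin{proof}
Case (i). Let $\beta>0$ be the strong convexity constant. We first bound the iterates. Fix $v\in\partial f(x^\star)$. On any $x^\star$-critical set $N$, Lemma \ref{lem:2}(ii) gives $\limsup_{n\in N}\|x_n-x^\star\|\le\|v\|/\beta$. By Lemma \ref{lem:3}(ii), there are finitely many restarts.

Next, let $\bar x$ be the minimizer of $f$ over the nonempty closed convex set $C$. Choose $\bar v\in\partial f(\bar x)$ with $\ip{\bar v}{w-\bar x}\ge0$ for all $w\in C$. On any $\bar x$-critical set $N$, Lemma \ref{lem:2}(iii) gives $\liminf_{n\in N}\ip{\bar v}{x_n-\bar x}\ge0$. Lemma \ref{lem:2}(ii) then shows that
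\begin{align}\label{e9}
x_n\to\bar x\text{ in norm along every $\bar x$-critical set.}
\end{align}
Such a set exists by Lemma \ref{lem:3}(i), so $\bar x\in X$ by Lemma \ref{lem:2}(iv). Since $X\subset C$, it follows that $\bar x=x^\star$. Now \eqref{e9} and Lemma \ref{lem:3}(ii) with $a=0$ give $x_n\to x^\star$.

Case (ii). Along any $x^\star$-critical set, $(x_n)$ has a strong cluster point. This point equals $x^\star$ by Lemma \ref{lem:2}(iii) and (iv). Hence Lemma \ref{lem:3}(ii) applies with $a=0$.

In both cases, $x_n^{(i)}\to x^\star$ by Lemma \ref{lem:1}(ii).

For the last assertion, fix $z\in X^\star$. By Lemma \ref{lem:2}(i) and (iii)--(v), it suffices to find a $z$-critical set. If there are finitely many restarts, Lemma \ref{lem:3}(i) provides one. Otherwise $R_n\to\infty$. With $\Gamma_n$ and $\hat\Gamma_n$ as above, every sufficiently late run between two consecutive restarts begins with $\Gamma_n=\Gamma_0$ and ends with $\hat\Gamma_n>\Gamma_0+1$. It therefore contains an index with $\Gamma_n\le\Gamma_0+1<\hat\Gamma_n$. At this index $\Phi_n(z)<0$, by \eqref{C} and Lemma \ref{lem:1}(i). These indices form a $z$-critical set.
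\end{proof}

\begin{rem}
If $H$ is separable, (D) can be removed from the last assertion at the price of a blind search. Take a sequence $(q_k)$ that has every point of $H$ as a strong cluster point, and let user $i$ keep $L_k^{(i)}(q_k)$ in its list from stage $k$ on. As in Lemma \ref{lem:2}(iii), a weak cluster point $w$ along a critical set lies in all these half-spaces. Applying Proposition \ref{prop:walk}(iii) to a subsequence of $(q_k)$ that tends to $w$ gives $w\in X$.
\end{rem}

\subsection{Convergence for merely convex objectives}
Here the anchor term is required to vanish slowly.

\begin{assum}\label{as:2}
The sequence $(\epsilon_n)$ satisfies
\begin{enumerate}
\item[{\em(C4)}] $\epsilon_n>0$, $\sum_n\lambda_n\epsilon_n=\infty$, and $t_n^\theta/\epsilon_n\to0$ for every $\theta>0$.
\end{enumerate}
\end{assum}

For any sequences satisfying (C1) and (C2), one may take
\begin{align*}
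\epsilon_n:=\frac{1}{\log(2+1/t_n)}+\frac{1}{\lambda_0+\cdots+\lambda_n},
\end{align*}
since $\sum_n\lambda_n/(\lambda_0+\cdots+\lambda_n)$ diverges by the Abel--Dini theorem. This choice does not depend on the problem.

\begin{thm}\label{thm:2}
Let Assumptions (A1)--(A5), \ref{as:1}, and \ref{as:2} hold. Algorithm \ref{algo:1} restarts finitely often, and $(x_n)$ and all $(x_n^{(i)})$ converge strongly to $x^\star:=P_{X^\star}(x_0)$, in each of these cases:
\begin{enumerate}
\item[{\em(i)}] $X$ has an interior point;
\item[{\em(ii)}] every $Q^{(i)}$ satisfies {\em(H)}, and on each bounded set there are $\kappa,\theta>0$ such that
\begin{align}\label{e10}
\dist(x,X)\le\kappa\max_{i\in\I}\dist\big(x,\Fix(Q^{(i)})\big)^\theta;
\end{align}
\item[{\em(iii)}] $f^\star=\inf_Hf$.
\end{enumerate}
\end{thm}

In case (i), arbitrary quasi-nonexpansive mappings satisfy (A1), by Proposition \ref{prop:suff}(ii) and (iv). Inequality \eqref{e10} is bounded H\"older regularity of the intersection \cite{BLT}. Case (iii) with $f=0$ yields $P_X(x_0)$, the point computed for one mapping in \cite{BCW}, without projections onto polyhedra.

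\begin{proof}
We first reduce (i) to (ii) by the classical argument of \cite{GPR}. Condition (H) follows from Proposition \ref{prop:suff}(iv). Let $B(z;\rho)\subset X$, $F_i:=\Fix(Q^{(i)})$, and $\eta:=\max_i\dist(x,F_i)>0$. For each $i$, the point $(\rho x+\eta z)/(\rho+\eta)$ is a convex combination of $P_{F_i}(x)$ and $z+(\rho/\eta)(x-P_{F_i}(x))\in B(z;\rho)$. It thus lies in $X$, and $\dist(x,X)\le\eta\|x-z\|/\rho$.

By (C3) and (C4), $\epsilon=(\epsilon_n)$ is a weight and $\lambda_n^{1/2}=o(\epsilon_n)$. Suppose that $N$ is $(z,\epsilon)$-critical and that some $v\in\partial f(z)$ satisfies $\ip{v}{x_n-z}\ge-o(\epsilon_n)$ on $N$. Dividing Lemma \ref{lem:2}(ii), with $\beta=0$, by $\epsilon_n$ gives
\begin{align}\label{e11}
\limsup_{n\in N}\left\{\|x_n-z\|^2-\ip{x_0-z}{x_n-z}\right\}\le0.
\end{align}

Case (ii). Choose $v\in\partial f(x^\star)$ with $\ip{v}{w-x^\star}\ge0$ for all $w\in X$, and let $N$ be $(x^\star,\epsilon)$-critical. Lemma \ref{lem:2}(v), \eqref{e10}, and (C4) give $\dist(x_n,X)=o(\epsilon_n)$ on $N$. Since $\ip{v}{x_n-x^\star}\ge-\|v\|\dist(x_n,X)$, \eqref{e11} holds with $z=x^\star$. Each weak cluster point $w$ along $N$ lies in $X$, and hence in $X^\star$ by Lemma \ref{lem:2}(iii). Therefore $\ip{x_0-x^\star}{w-x^\star}\le0$, and \eqref{e11} gives $x_n\to x^\star$ along $N$. Apply Lemma \ref{lem:3}(ii) with $a=0$.

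Case (iii). Let $S:=\{w\in C\colon f(w)\le f^\star\}$, a closed convex set containing $X^\star$, and put $\bar x:=P_S(x_0)$. Every $z\in S$ satisfies $0\in\partial f(z)$, so \eqref{e11} holds on every $(z,\epsilon)$-critical set. For $z=x^\star$, it gives $\limsup_{n\in N}\|x_n-x^\star\|\le\|x_0-x^\star\|$. By Lemma \ref{lem:3}(ii), there are finitely many restarts.

Along an $(\bar x,\epsilon)$-critical set, each weak cluster point $w$ lies in $S$ by Lemma \ref{lem:2}(iii), so $\ip{x_0-\bar x}{w-\bar x}\le0$. By \eqref{e11}, $x_n\to\bar x$ along every such set. One exists by Lemma \ref{lem:3}(i), and Lemma \ref{lem:2}(iv) gives $\bar x\in X\cap S=X^\star$. Hence $\bar x=x^\star$, and Lemma \ref{lem:3}(ii) applies with $a=0$.

In all cases, Lemma \ref{lem:1}(ii) transfers the convergence to $(x_n^{(i)})$.
\end{proof}

\section{Incremental Subgradient Method}\label{sec:4}
We now replace (A5) by communication around a ring.
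\begin{enumerate}
\item[(A6)] User $i<I$ can send a point to user $i+1$, and user $I$ can send a point to user $1$.
\end{enumerate}

\begin{algo}\label{algo:2}
\mbox{}

Step 0. Initialize as in Algorithm \ref{algo:1}.

Step 1. Put $x_n^{(0)}:=x_n$. For $i=1,\ldots,I$ in turn, user $i$ takes $u_n^{(i)}:=x_n^{(i-1)}$ and carries out Step 1(a)--(c) of Algorithm \ref{algo:1}.

Step 2. User $I$ puts $\hat x_n:=x_n^{(I)}$, determines $(x_{n+1},R_{n+1})$ as in Step 3 of Algorithm \ref{algo:1}, and passes $x_{n+1}$ to user $1$. Increase $n$ by one and go to Step 1.
\end{algo}

Define $C$, $r_n^{(i)}$, and $\Phi_n$ as before. Relations \eqref{C}--\eqref{e4} involve only Step 1(a)--(c), so they remain valid.

\begin{lem}\label{lem:4}
Under Assumptions (A1)--(A4), (A6), and \ref{as:1}, the three assertions of Lemma \ref{lem:1} hold for Algorithm \ref{algo:2} with $c:=1$.
\end{lem}

\begin{proof}
Add \eqref{e1} and \eqref{e2} and sum over $i$. Since $u_n^{(i)}=x_n^{(i-1)}$, the squared distances telescope, which gives (i). If $(x_n^{(i-1)})_{n\in N}$ is bounded, then \eqref{e3} and \eqref{e4} show that $y_n^{(i)}$ is bounded, that $\|d_n^{(i)}\|=O(\lambda_n^{-1/3})$, and that
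\begin{align*}
\|x_n^{(i)}-z\|\le\|x_n^{(i-1)}-z\|+O(\lambda_n^{2/3}).
\end{align*}
Induction on $i$ proves (ii). Assertion (iii) follows from \eqref{e4} and the triangle inequality along the chain $x_n^{(0)},y_n^{(1)},x_n^{(1)},\ldots,y_n^{(I)},x_n^{(I)}$.
\end{proof}

\begin{thm}\label{thm:3}
Theorems \ref{thm:1} and \ref{thm:2} hold for Algorithm \ref{algo:2} when (A5) is replaced by (A6).
\end{thm}

This extends \cite[Theorem 4.2]{I} in the same way that Theorem \ref{thm:1} extends \cite[Theorem 3.2]{I}.

\begin{proof}
The proofs of Lemmas \ref{lem:2} and \ref{lem:3} and of Theorems \ref{thm:1} and \ref{thm:2} use the algorithm only through Step 1(a)--(c), the restart rule, and the assertions of Lemma \ref{lem:1} with some $c>0$. The first two are unchanged, and Lemma \ref{lem:4} supplies the third.
\end{proof}

\section{Limiting Examples}\label{sec:5}
This section shows that the methods of \cite{I} had to be modified and that local one-sidedness cannot simply be deleted. We take $I=1$. Both methods of \cite{I} then read
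\begin{align}\label{orig}
y_n:=\alpha x_n+(1-\alpha)Q(x_n),\qquad x_{n+1}\in y_n-\lambda_n\partial f(y_n).
\end{align}

\begin{exam}\label{ex:1}
Let $Q:=\Id$. For $H=\mathbb R$, $f(x):=x^4+x^2$, $\lambda_n:=1/(n+1)$, and $x_0:=1$, induction in \eqref{orig} gives $|x_n|\ge3^n$.

In infinite dimensions even bounded iterates do not suffice. Let $(e_n)$ be the standard basis of $\ell^2$, $\lambda_n:=1/(n+4)$, $b_n:=(1-\lambda_n)e_n-e_{n+1}$, and
\begin{align*}
f(x):=\tfrac12\|x\|^2+\sum_{n=0}^\infty\lambda_n^{-1}\max\left\{0,\ip{b_n}{x}-\tfrac12\right\}.
\end{align*}
Since $b_n\rightharpoonup0$ and $\|b_n\|\le\sqrt2$, the sum is locally finite. Hence $f$ is continuous and strongly convex, with minimizer $0$. As $\nabla f(e_n)=e_n+b_n/\lambda_n$, iteration \eqref{orig} with $x_0:=e_0$ gives $x_n=e_n$, which does not converge strongly. The subgradient bound \cite[Assumption 3.1]{I} is thus not a consequence of bounded iterates, and it has to be counted among the hypotheses of \cite[Theorem 3.2]{I}.
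\end{exam}

The next result shows that \eqref{orig} can fail without demiclosedness even if the iterates and subgradients are bounded. As in the example of Genel and Lindenstrauss \cite{GL}, a wandering orbit is prescribed first and the mapping is built around it.

\begin{prop}\label{prop:counter}
Let $\alpha\in(0,1)$, and let $(\lambda_n)$ be nonincreasing and satisfy {\em(C1)}. On $H:=\mathbb R\times L^2(\mathbb R)$ there are a Lipschitz continuous quasi-firmly nonexpansive mapping $Q$, a number $\beta>0$, and a point $x_0$ such that \eqref{orig} with $f:=(\beta/2)\|\cdot\|^2$ converges weakly to a point outside $\Fix(Q)$.
\end{prop}

\begin{proof}
Let $e:=(1,0)$ and $\psi(s):=(0,(2/\pi)^{1/4}\exp(-(\cdot-s)^2))$. Then $\ip{\psi(s)}{\psi(s')}=\exp(-(s-s')^2/2)$. Hence the $\psi(s)$ are unit vectors, $\psi(s)\rightharpoonup0$ as $s\to\infty$, and
\begin{align*}
\tfrac12\min\{1,|s-s'|\}\le\|\psi(s)-\psi(s')\|\le|s-s'|.
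\end{align*}
Put $\beta:=(1-\alpha)/(40\lambda_0)$, $\tau_n:=\beta\lambda_n$, and
\begin{align*}
x_n:=\frac e2+\frac14\psi\Big(\frac14\sum_{j<n}\tau_j\Big),\qquad h_n:=x_n+\frac{x_{n+1}-x_n}{\tau_n}.
\end{align*}
We have $x_n\rightharpoonup e/2$ and $\|x_n-e/2\|=1/4$, so $S:=\{x_n\colon n\in\mathbb N\}$ is closed. Moreover, $\|x_{n+1}-x_n\|\le\tau_n/16$, and $\|x_k-x_n\|\ge\tau_n/32$ for $k>n$. The balls $B_n:=B(x_n;\tau_n/100)$ are therefore pairwise disjoint. From $\|x_n\|=\|e-x_n\|=\sqrt5/4$ and $\ip{x_n}{e-x_n}=3/16$, we get
\begin{align}\label{e12}
\|h_n\|\le1,\qquad\ip{h_n}{e-x}\ge\tfrac3{16}-\tfrac1{16}-\tfrac1{100}>\tfrac1{10}\quad(x\in B_n).
\end{align}
Define
\begin{align*}
\varphi_n(x)&:=\frac{\max\{0,\tau_n-100\|x-x_n\|\}}{(1-\alpha)(1-\tau_n)}\in\left[0,\tfrac1{20}\right],\\
F_0(x)&:=\min\{1,\dist(x,S)\}(e-x),\qquad F_1(x):=2\sum_{n}\varphi_n(x)h_n,
\end{align*}
and $Q:=\Id+(F_0+F_1)/2$. The mapping $F_0$ is Lipschitz continuous because $S$ is bounded. So is $F_1$, because its terms have disjoint supports and a common Lipschitz constant.

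We have $\ip{F_j(x)}{e-x}\ge\|F_j(x)\|^2$, directly for $j=0$ and by \eqref{e12} for $j=1$. Thus
\begin{align*}
\ip{Q(x)-x}{e-x}\ge\tfrac12\left(\|F_0(x)\|^2+\|F_1(x)\|^2\right)\ge\|Q(x)-x\|^2.
\end{align*}
In particular, the fixed points of $Q$ are the common zeros of $F_0$ and $F_1$. The zero set of $F_0$ is $S\cup\{e\}$. By \eqref{e12}, $F_1$ vanishes at $e$ and nowhere on $S$. Hence $\Fix(Q)=\{e\}$, and $Q$ is quasi-firmly nonexpansive. Finally, $Q(x_n)=x_n+\varphi_n(x_n)h_n$, so \eqref{orig} maps $x_n$ to $(1-\tau_n)x_n+\tau_nh_n=x_{n+1}$.
\end{proof}

On this problem, Algorithm \ref{algo:1} converges strongly to $e$, by Proposition \ref{prop:suff}(i) and Theorem \ref{thm:1}.

We turn to arbitrary methods and fix $f:=\|\cdot\|^2$. A \emph{deterministic method} is any rule that determines an evaluation point $q_n\in H$ and an output $x_n\in H$ from the values $Q(q_0),\ldots,Q(q_{n-1})$. No restriction is placed on its memory or its computations.

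\begin{thm}\label{thm:4}
For a nonempty closed convex set $D\subset H$, let $\mathcal Q(D)$ be the class of quasi-firmly nonexpansive mappings whose fixed point sets are translates of $D$. The following are equivalent:
\begin{enumerate}
\item[{\em(i)}] $D$ has an interior point or is a hyperplane;
\item[{\em(ii)}] every $Q\in\mathcal Q(D)$ is locally one-sided;
\item[{\em(iii)}] under Assumption \ref{as:1}, Algorithm \ref{algo:1} converges strongly to the solution for every $Q\in\mathcal Q(D)$;
\item[{\em(iv)}] the outputs of some deterministic method converge weakly to the solution for every $Q\in\mathcal Q(D)$.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition \ref{prop:suff} gives (i)$\Rightarrow$(ii), and Theorem \ref{thm:1} gives (ii)$\Rightarrow$(iii). Algorithm \ref{algo:1}, with no optional half-spaces and a fixed rule for ties, is a deterministic method, so (iii)$\Rightarrow$(iv). Suppose that (i) fails. We refute (iv) with a resisting oracle in the sense of \cite{NY}.

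We first find $h\in H$ such that $D+h\neq D$ and the closed convex set $E:=D+\{sh\colon0\le s\le1\}$ has empty interior. If $D$ is affine, its codimension is at least two, and any nonzero $h$ normal to $D$ will do. If $D$ is not affine, there are $a,b\in D$ with $D+(b-a)\neq D$, since otherwise $D$ would contain the line through any two of its points. For $h:=b-a$, we have $E\subset D+D-a=2D-a$, which has empty interior.

The continuous mappings $P_D$ and $P_{D+h}$ are different, and $P_{F+v}(0)=v+P_F(-v)$ for every nonempty closed convex set $F$. Hence there is a closed ball $V_{-1}$ of positive radius such that
\begin{align}\label{e13}
P_{D+v}(0)\neq P_{D+h+v}(0)\quad(v\in V_{-1}).
\end{align}
Given a method, we answer its queries as follows. If $q_n$ has occurred before, repeat the earlier answer and put $V_n:=V_{n-1}$. Otherwise, since $q_n-E$ is closed with empty interior, we can choose a closed ball $V_n\subset V_{n-1}$ of positive radius that is disjoint from it. The convex set $E+V_n$ does not contain $q_n$, and it is closed because $V_n$ is weakly compact. Answer with $P_{E+V_n}(q_n)$, which differs from $q_n$.

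By weak compactness, there is $v\in\bigcap_nV_n$. For $F\in\{D+v,D+h+v\}$, let $Q_F$ take the given answers at the points $q_n$ and coincide with $P_F$ elsewhere. Since $F\subset E+V_n$ for all $n$, no $q_n$ lies in $F$, and $\Fix(Q_F)=F$. Each value $Q_F(x)$ is the projection of $x$ onto a closed convex set containing $F$. Hence $Q_F$ is quasi-firmly nonexpansive and belongs to $\mathcal Q(D)$. The method produces the same outputs for the two mappings, while their solutions differ by \eqref{e13}. It therefore fails for one of them.
\end{proof}

\section{Conclusion and Future Work}\label{sec:6}
We have shown that parallel and incremental subgradient methods can be made to converge strongly over fixed point sets of locally one-sided hemicontractions, with no demiclosedness assumption and no bound on the iterates or subgradients. Under Slater's condition or H\"older error bounds, the objective may be merely convex. For the shapes of fixed point sets on which local one-sidedness is not automatic, every deterministic method needs some further hypothesis on the mapping.

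The results are qualitative: we have proved no convergence rate and have made no numerical tests. The storage and the number of evaluations per iteration tend to infinity, although as slowly as one wishes. It remains to be seen whether a fixed number of aggregated half-spaces can suffice for all continuous quasi-nonexpansive mappings. Another open question is whether the subsequence assertion of Theorem \ref{thm:1} holds in infinite dimensions under (A1) alone, without optional half-spaces.

\end{document}
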